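\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}

\title{Energy-aware checkpointing with few speeds:\\
tight lower bounds under Exponential failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much energy is lost when a checkpointed task may use only a few speeds.
Aupy, Benoit, Melhem, Renaud-Goud and Robert give each chunk one execution speed and one
re-execution speed. We keep their cost model (cubic power, arbitrary real speeds, failed chunks
redone whole), allow any number of Exponential failures, and require the deadline to be met with
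probability $1-\eps$. As $\eps\to0$, with a checkpoint time that stays a constant factor below the
feasibility threshold, we determine the optimal expected energy, leading constant included.
With an execution speed and a re-execution speed, it has order
$(\log\frac1\eps/\log\log\frac1\eps)^{4/3}$ for an atomic task. With $k$ freely used speeds, it has order
$(\log^{(k)}\frac1\eps/\log^{(k+1)}\frac1\eps)^{2}$. For a divisible task the exponents are $4/9$ and $2/3$.
The lower bounds hold for adaptive and randomized policies, and the energy stays bounded if and only
if $\log^*\frac1\eps-O(1)$ speeds are allowed per chunk. The same bounds hold with $\eps=1/m$ for $m$
identical, independently scheduled parallel tasks under a bound on the expected makespan. Among mapped
graphs of atomic tasks with instantaneous checkpoints, this example is asymptotically the worst case
for $k$ speeds.
\end{abstract}

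\section{Introduction}

Checkpointing protects a computation against transient failures. The work is cut into chunks, each
chunk is verified and saved, and a corrupted chunk is run again. Under a deadline, the time needed for
these re-executions is obtained by running faster, which costs energy.

Aupy, Benoit, Melhem, Renaud-Goud and Robert~\cite{ABMRR} formalized this trade-off. In their model a
chunk has an execution speed $s$ and a re-execution speed $\sigma$, and it fails at most once. They show
that the last assumption is accurate to first order in the failure rate when the deadline is
\emph{soft}, that is, met in expectation. For \emph{hard} deadlines they make no such comparison,
since with Exponential failures their schedules can run arbitrarily long. They also propose to carry
the $(s,\sigma)$ scheme over to workflows.

How good is this scheme when repeated failures matter? They matter in two natural situations. One is a
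single task that may miss its deadline with probability at most $\eps$, which is how a hard deadline
has to be read when failures are unbounded. The other is a soft deadline on $m$ processors, where the
unluckiest processor decides the makespan. We show that both situations lead to the same asymptotics,
with $\eps=1/m$, and that in both the $(s,\sigma)$ scheme loses an unbounded factor.

Our main contribution is a family of lower bounds that are tight up to a factor $1+o(1)$. Write
$L_k=\ln^{(k)}(1/\eps)/\ln^{(k+1)}(1/\eps)$, where $\ln^{(k)}$ is the $k$-fold logarithm.
Table~\ref{tab.results} gives the order of the optimal energy as $\eps\to0$. It applies when the time
of $L_1$ checkpoints tends to a fraction smaller than one of the deadline; for a fraction larger than
one, no policy is feasible. The first two rows are the four variants of~\cite{ABMRR}. They are attained
by static schedules with equal chunks, and adaptivity, randomization or chunk-dependent speeds do not
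improve even the leading constant. In contrast, switching to the second speed after several failures,
instead of after the first, replaces $L_1$ by $L_2$. Every further speed adds one more logarithm.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Speeds allowed for a chunk & Single chunk & Several chunks\\
\hline
one speed & $L_1^{2}$ & $L_1^{2/3}$\rule{0pt}{2.7ex}\\
$s$ first, then $\sigma$ for all re-executions & $L_1^{4/3}$ & $L_1^{4/9}$\rule{0pt}{2.7ex}\\
$k$ speeds, where $\log^*(1/\eps)-k\to\infty$ & $L_k^{2}$ & $L_k^{2/3}$\rule{0pt}{2.7ex}\\
at least $\log^*(1/\eps)-O(1)$ speeds & $1$ & $1$\rule{0pt}{2.7ex}\\
\hline
\end{tabular}
\caption{Order of the optimal expected energy. The constants are in Theorems~\ref{th.single}
and~\ref{th.multi}.}
\label{tab.results}
\end{table}

A second contribution concerns soft deadlines. For one atomic task, one speed is exactly optimal. For
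graphs of atomic tasks mapped on $m$ processors, with instantaneous checkpoints and each task following
its own policy, the worst-case loss is $(1+o(1))L_1^2$ with one speed and $(4+o(1))L_k^2$ with any fixed
number $k\ge2$ of speeds. Along the way, we show that the first-order accuracy proved in~\cite{ABMRR}
does not extend to the optimal energy under a hard deadline.

Section~\ref{sec.related} reviews earlier work and Section~\ref{sec.framework} sets up the problems.
Section~\ref{sec.accuracy} examines the model of~\cite{ABMRR} under its own two kinds of deadline. The
tight bounds are proved in Section~\ref{sec.single} for one chunk, in Section~\ref{sec.multi} for several
chunks, and in Section~\ref{sec.workflows} for workflows. Section~\ref{sec.example} works out a finite
instance, and Section~\ref{sec.conclusion} concludes.

\section{Related work}
\label{sec.related}

Melhem, Moss\'e and Elnozahy~\cite{MME} and Zhang and Chakrabarty~\cite{ZC} combine checkpoint placement
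with speed scaling for real-time tasks. Aupy, Benoit and Robert~\cite{ABR} study task graphs under a
reliability threshold, with at most one re-execution per task. Two successors of~\cite{ABMRR} allow
arbitrarily many failures. Benoit, Cavelan, Robert and Sun~\cite{BCRS} treat chains of tasks with one
speed, with a separate re-execution speed, or with one pair of speeds per segment. Benoit, Cavelan,
Le~F\`evre, Robert and Sun~\cite{BCLRS} choose the best pair from a discrete set for a divisible load.
Both measure time in expectation, and both use one speed for all re-executions of a chunk. We know of
no earlier bound on the loss caused by this restriction, or by a limit on the number of speeds.

Three ideas used below come from elsewhere. Running faster in the states that are less likely to be
reached is the principle of the PACE algorithm of Lorch and Smith~\cite{LS}. The averaging argument of
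Proposition~\ref{prop.soft} adapts the proof by Luby, Sinclair and Zuckerman~\cite{LSZ} that a fixed
cutoff is an optimal restart strategy. The closest analogue of our hierarchy is in communication with
feedback. Building on work of Schalkwijk and Kailath, Kramer, and Zigangirov, Gallager and
Nakibo\u{g}lu~\cite{GN} spend very large energies on very rare retransmissions. They obtain an error
probability that decays as a tower of exponentials in the number of channel uses, and zero error at
finite expected energy in the limit. In their setting, energy makes each transmission more reliable. In
ours, it mainly buys more attempts, and the height of the tower is the number of distinct speeds.

\section{Framework}
\label{sec.framework}

\subsection{Model}

The costs are those of~\cite{ABMRR}, with the Exponential failures of Section~4 of that paper. A task has
work $W$ and deadline $D$. An \emph{attempt} runs a chunk of size $w$ at a speed $s>0$, for a
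\emph{compute time} $t=w/s$, and ends with a checkpoint of duration $T_C$ and energy $E_C$. It thus lasts
$t+T_C$ and consumes $w^3/t^2+E_C$. Given the past, it fails with probability $q(t+T_C)$, where
$q(y)=1-e^{-\lambda y}$. A failure is detected at the end of the attempt, and the chunk is attempted until
it succeeds. By concavity,
\begin{equation}
\label{eq.q}
(y/Y)\,q(Y)\le q(y)\le\lambda y\qquad(0\le y\le Y).
\end{equation}

A \emph{rule} is the sequence $(t_1,t_2,\dots)$ of compute times planned for the successive attempts of a
chunk. Put
\[
P_i=\prod_{j<i}q(t_j+T_C),\qquad \Phi=\sum_{i\ge1}\frac{P_i}{t_i^2}.
\]
Attempt $i$ takes place with probability $P_i$, so the expected energy of the chunk is
$w^3\Phi+E_C\sum_iP_i\ge w^3\Phi+E_C$.

A \emph{policy} processes chunks one after the other. When a chunk starts, the policy selects its size and
its rule, using the whole history and random bits. Fixing the rule at that moment is no restriction,
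since all that can be learned before the chunk succeeds is that it has failed again. A policy must
finish the work after finitely many attempts almost surely, even if it is late. Its completion time is
$T$ and its energy is $E$. We consider the following classes of rules, and of the policies that use only
such rules.
\begin{itemize}
\item $\cS_k$: the rule takes at most $k$ distinct values. These values may change from chunk to chunk.
The class $\cS_1$ contains the \textsc{SingleSpeed} schedules of~\cite{ABMRR}.
\item $\cM$: the rule has the form $(t,r,r,\dots)$. This class contains the \textsc{MultipleSpeeds}
schedules of~\cite{ABMRR}, and $\cS_1\subset\cM\subset\cS_2$.
\end{itemize}

\subsection{Optimization problems}
\label{sec.problems}

The \emph{$\eps$-deadline problem} is to minimize $\Ex(E)$ over a class subject to $\Pro(T>D)\le\eps$. The task
is either atomic (a single chunk) or divisible. Optimal values are understood as infima. Set
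\[
x_0=1/\eps,\qquad x_{i+1}=\ln x_i,\qquad L_i=x_i/x_{i+1},
\]
and let $\log^*(1/\eps)$ be the least $i$ with $x_i\le1$.

Unless stated otherwise, $W,D,\lambda,E_C$ are fixed and positive, $\eps\to0$, and $T_C=T_C(\eps)\ge0$
satisfies
\begin{equation}
\label{eq.regime}
L_1T_C\to D_0<D,\qquad\text{and we put }\Delta=D-D_0.
\end{equation}
The threshold in~\eqref{eq.regime} is sharp. Under any policy, the first $\lfloor D/T_C\rfloor$ attempts all
fail with probability at least $q(T_C)^{D/T_C}$, and the deadline is then missed. If $L_1T_C\to D_0>D$, this
probability is $\eps^{D/D_0+o(1)}>\eps$.

The number $k$ may depend on $\eps$. For the class $\cM$ we put $k=1$. From Section~\ref{sec.single} on,
$o(1)$ denotes a quantity bounded by a function of $x_k$ that tends to $0$ as $x_k\to\infty$, and estimates
are claimed for $x_k$ larger than a constant. They are therefore uniform in $k$. We often use that
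$x_i\ge2x_{i+1}$ and $L_1\ge\dots\ge L_k$. Each class is assigned a coefficient $G$:
\begin{equation}
\label{eq.G}
G(\cS_1)=\Big(\frac{L_1}{\Delta}\Big)^2,\qquad
G(\cM)=3\Big(\frac\lambda2\Big)^{2/3}\Big(\frac{L_1}{\Delta}\Big)^{4/3},\qquad
G(\cS_k)=\Big(\frac{2L_k}{\Delta}\Big)^2\quad(k\ge2).
\end{equation}

\section{Accuracy of the two-speed model}
\label{sec.accuracy}

We begin with one atomic task and the two kinds of deadline of~\cite{ABMRR}. Under a soft deadline, extra
speeds bring nothing.

\begin{proposition}
\label{prop.soft}
Run an atomic task of size $w$ to completion, choosing the compute time of each attempt at its start in any
adaptive or randomized way, with finite expected total duration. There is a constant rule
$(\bar t,\bar t,\dots)$ with no larger expected duration and no larger expected energy. Moreover, for
$b=\min(\bar t,1/\lambda)$, the expected duration is at least $b$ and the expected energy is at least
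$w^3/b^2+E_C$.
\end{proposition}

\begin{proof}
Let $\hat t$ be the compute time of the successful attempt. Given the past, an attempt of compute time $t$
succeeds with probability $e^{-\lambda(t+T_C)}$. Hence, for every function $f\ge0$,
\[
\Ex\sum_{\text{attempts }i}f(t_i)=\Ex\big(f(\hat t)\,e^{\lambda(\hat t+T_C)}\big).
\]
For $f(t)=t+T_C$ and for $f(t)=w^3/t^2+E_C$, the function $f(t)e^{\lambda(t+T_C)}$ is convex. By Jensen's
inequality, the right-hand side is at least the value of this function at $\bar t=\Ex(\hat t)$, which is the
cost of the constant rule $\bar t$. The last claim follows from $e^y\ge\max(1,y^2)$ for $y\ge0$.
\end{proof}

A hard deadline cannot be met with finitely many speeds, nor with $T_C>0$. If $T_C=0$, however, the rule
$t_i=2^{-i}D$ meets it almost surely. Its expected energy is finite, since the ratio $4q(t_i)$ of consecutive
terms of $\Phi$ tends to $0$. So there is a true optimum with which the single re-execution model can be
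compared. Take $W=D=1$ and $T_C=E_C=0$, and let $f(t,r)=1/t^2+\lambda t/r^2$. The hard-deadline optimum
of~\cite{ABMRR} for one chunk and the true optimum are, respectively,
\[
A(\lambda)=\min\{f(t,r):t+r\le1\},\qquad B(\lambda)=\inf\Big\{\Phi:\sum_it_i\le1\Big\}.
\]
For fixed speeds the two failure models differ by $O(\lambda^2)$~\cite[Proposition~2]{ABMRR}. These two
optima do not even agree to first order.

\begin{proposition}
\label{prop.hard}
As $\lambda\to0$, we have $A(\lambda)\to1$ and $B(\lambda)-A(\lambda)=(3+o(1))\lambda^{7/9}$.
\end{proposition}

\begin{proof}
We have $1\le A\le f(1-\lambda^{1/3},\lambda^{1/3})=1+(3+o(1))\lambda^{1/3}$. When $t+r\le1$ we also have
$f(t,r)\ge1+2r+\lambda t/r^2$. Consequently,
\begin{equation}
\label{eq.near}
t+r\le1\ \text{ and }\ f(t,r)\le A+o(\lambda^{1/3})\quad\text{imply}\quad t\to1\ \text{ and }\ r\sim\lambda^{1/3}.
\end{equation}
Let $y=\lambda^{7/9}$ and $c=1-y-\lambda$, and let $(t,r)$ attain $A$. The rule
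$(ct,cr,y,\lambda/2,\lambda/4,\dots)$ has sum at most $1$. The first two terms of its $\Phi$ add up to at most
$A/c^2=A+(2+o(1))y$. The third is at most $\lambda^2r/y^2\sim y$. The fourth is at most $4\lambda$, and each
later term is at most $4\lambda$ times the previous one. Thus $B\le A+(3+o(1))y$.

Conversely, take a rule with sum at most $1$ and $\Phi\le A+4y$. Since $q(t)\ge(1-\lambda)\lambda t$ on $[0,1]$,
\[
\Phi\ge(1-\lambda)f(t_1,t_2)+(1-\lambda)^2\lambda^2t_1t_2/t_3^2 .
\]
So~\eqref{eq.near} applies to $(t_1,t_2)$. The pair $(t_1+t_3,t_2)$ is feasible for $A$, whence
\[
A\le f(t_1,t_2)-2t_3+\lambda t_3/t_2^2=f(t_1,t_2)-(2-o(1))t_3 .
\]
It follows that $\Phi\ge A-O(\lambda)+(1-o(1))(2t_3+\lambda^{7/3}/t_3^2)\ge A+(3-o(1))y$.
\end{proof}

\section{With a single chunk}
\label{sec.single}

We turn to the $\eps$-deadline problem. Consider a rule with finitely many values, and let $\nu$ be the largest
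integer such that $\sum_{i\le\nu}(t_i+T_C)\le D$. A chunk whose first $\nu$ attempts fail makes the task late,
whenever that chunk was started. We call the rule \emph{safe} if
\[
P_{\nu+1}\le\delta,\qquad\text{where }\delta=\eps x_1^2 .
\]
Note that $\ln(1/\delta)\sim x_1$, and that a safe rule has $\nu\ge1$. The next lemma allows a miss probability
slightly above $\eps$, which will be useful in Section~\ref{sec.workflows}.

\begin{lemma}
\label{lem.allsafe}
If a policy of $\cS_k$ or $\cM$ satisfies $\Pro(T>D)\le\eps x_1$, then with probability at least $1-1/x_1$ all the
rules that it selects are safe.
\end{lemma}

\begin{proof}
Let $U$ be the event that an unsafe rule is selected. At the start of the first chunk with such a rule, the
conditional probability of being late exceeds $\delta$. Hence $\delta\,\Pro(U)\le\eps x_1$.
\end{proof}

\begin{lemma}
\label{lem.safe}
Uniformly over safe rules,
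\[
\text{\rm(i)}\ \ \min_{i\le\nu}t_i\le\frac{\Delta+o(1)}{L_1},\qquad\qquad
\text{\rm(ii)}\ \ \sum_{i\le\nu}t_i\le\Delta+o(1).
\]
\end{lemma}

\begin{proof}
Let $u$ be the minimum in (i), and let $z=D/(u+T_C)\ge\nu$. By~\eqref{eq.q}, $\delta\ge(q(D)/z)^z$. Suppose that
$z\le(1-\eta)L_1$ for a fixed $\eta>0$. Then $z/q(D)\le x_1$, so $\ln(1/\delta)\le(1-\eta)L_1x_2=(1-\eta)x_1$, which
is false. Hence $u+T_C\le(D+o(1))/L_1$, and (i) follows from~\eqref{eq.regime}.

Claim (ii) is immediate if $D_0=0$. Otherwise $\ln(1/q(T_C))\sim\ln L_1\sim x_2$. Then $\delta\ge q(T_C)^\nu$ gives
$\nu\ge(1-o(1))L_1$, and $\sum_{i\le\nu}t_i\le D-\nu T_C\le\Delta+o(1)$.
\end{proof}

\subsection{One speed, or one re-execution speed}

\begin{proposition}
\label{prop.lowtwo}
In each of the classes $\cS_1$ and $\cM$, every safe rule has $\Phi\ge(1-o(1))G$.
\end{proposition}

\begin{proof}
Let $R=(L_1/\Delta)^2$. If the minimum in Lemma~\ref{lem.safe}(i) is $t_1$, then $\Phi\ge1/t_1^2\ge(1-o(1))R$.
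This settles $\cS_1$, and it also settles this case for $\cM$, as $G(\cM)=o(R)$.

Otherwise the rule is $(t,r,r,\dots)$ with $1/r^2\ge(1-o(1))R$, so $\Phi\ge1/t^2+(1-o(1))q(t)R$. If
$t\ge L_1^{-1/2}$, the second term is $\Omega(L_1^{3/2})$, which exceeds $G(\cM)$. If $t<L_1^{-1/2}$, then
$q(t)\sim\lambda t$. We conclude with
\begin{equation}
\label{eq.tstar}
\min_{t>0}\,(1/t^2+\lambda tR)=3(\lambda R/2)^{2/3}=G(\cM),\qquad\text{attained at }t^\star=(2/(\lambda R))^{1/3}.
\end{equation}
\end{proof}

\subsection{Any number of speeds}

By Lemma~\ref{lem.safe}, a safe rule must reach a very high speed. It can afford to move to a higher speed
only after enough failures at the lower ones, and only a limited number of slow attempts fit before the
deadline. Each speed is therefore at most roughly exponential in the previous one. The following lemma
solves this recurrence.

\begin{lemma}
\label{lem.tower}
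Fix $a\ge1$ and $\beta>0$. Let $k\ge2$ and $\ell\le k$, and suppose that $Z$ and $z_1,\dots,z_\ell\ge1$ satisfy
\[
z_1\le Z,\qquad z_{j+1}\le Z\,(az_j)^{\beta z_j}\ \ (j<\ell),\qquad z_\ell>L_1/2 .
\]
Then $Z\ge(1-o(1))L_k/\beta$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ and assume that $Z\le(1-\eta)L_k/\beta$. Let $j<\ell$ and $i=k+1-j$, so that $2\le i\le k$.
Suppose that $z_j\le(1-\eta)L_i/\beta$, which is true for $j=1$. For large $x_k$ we have $az_j\le x_i$ and
$Z\le x_k\le x_i$. Therefore
\[
z_{j+1}\le x_i\exp\big((1-\eta)L_i\ln x_i\big)=x_{i-1}^{1-\eta}\ln x_{i-1}=o(L_{i-1}).
\]
The assumption thus passes from $j$ to $j+1$, and $z_\ell=o(L_{k+1-\ell})=o(L_1)$ if $\ell\ge2$. If $\ell=1$,
then $z_1\le L_2/\beta=o(L_1)$. Both cases contradict $z_\ell>L_1/2$.
\end{proof}

\begin{proposition}
\label{prop.lowk}
For $k\ge2$, every safe rule of $\cS_k$ has $\Phi\ge(1-o(1))G(\cS_k)$.
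\end{proposition}

\begin{proof}
Let $\Delta'=\Delta+o(1)$, with $\Delta'\ge\Delta$, be the bound in Lemma~\ref{lem.safe}(ii). Let
$t_1=u_1>u_2>\dots>u_\ell$ be the successive record minima of $t_1,\dots,t_\nu$, so that $\ell\le k$. Put
\[
z_j=\Delta'/u_j\ge1,\qquad Z=\Delta'\sqrt\Phi,\qquad a=1/q(\Delta).
\]
The first term of $\Phi$ gives $z_1\le Z$, and Lemma~\ref{lem.safe}(i) gives $z_\ell>L_1/2$.

Let $j<\ell$. The attempts that precede the first use of $u_{j+1}$ have compute time at least $u_j$, so there
are at most $z_j$ of them. By~\eqref{eq.q}, each fails with probability at least
$q(u_j)\ge q(\Delta')/z_j\ge1/(az_j)$. The term of $\Phi$ for the first use of $u_{j+1}$ then gives
\[
\Phi\ge(az_j)^{-z_j}/u_{j+1}^2,\qquad\text{that is,}\qquad z_{j+1}\le Z\,(az_j)^{z_j/2}.
\]
Lemma~\ref{lem.tower} with $\beta=1/2$ yields $Z\ge(2-o(1))L_k$.
\end{proof}

\subsection{Matching policies}

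We describe the construction for $n$ chunks of equal size $w$, since later sections need it too. Given
$\eta\in(0,1)$ and a time budget $d>0$, let
\[
N_1=\lceil(1+\eta)L_1\rceil,\qquad N_i=\lceil2(1+\eta)L_i\rceil\quad(2\le i\le k).
\]
The \emph{ladder} goes through stages $k,k-1,\dots,1$, in this order. Stage $i$ consists of the next $N_i$
attempts, successful or not, whichever chunks they belong to. The compute time is $d/N_k$ in stage $k$ and
$d/x_i$ in stage $i<k$. After stage $1$, the compute time no longer changes. The ladder stops at the $n$-th
success. It is a policy of $\cS_k$.

\begin{lemma}
\label{lem.ladder}
Fix $\eta\in(0,1)$ and $K>0$. Suppose that $\lambda(d+L_1T_C)\le K$ and $n\le KL_k^{2/3}$, and let
$H=(1+2\eta)(d+L_1T_C)$. Then the ladder satisfies
\[
\Pro(T>H)\le\eps^{1+\eta/2},\qquad \Ex(T-H)^+\le\eps^{1+\eta/2}H,\qquad
\Ex(E)\le(1+o(1))\,n\Big(\frac{w^3N_k^2}{d^2}+E_C\Big).
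\]
The $o(1)$ and the required lower bound on $x_k$ depend on no parameter other than $\eta$ and $K$.
\end{lemma}

\begin{proof}
Since $N_i\le5L_i\le x_i$, the $k$ stages have total compute time at most
$d+\sum_{i<k}5d/x_{i+1}\le(1+10/x_k)d$. They contain at most $N_1+2x_2=(1+\eta+o(1))L_1$ checkpoints. Hence
they end by time $H$.

An attempt of stage $i$ lasts at most $(d+L_1T_C)/L_i$, so it fails with probability at most $K/L_i$. Work
remains at the end of the stage only if at least $N_i-n$ of its attempts fail. Given that the stage is
reached, this has probability at most
\[
2^{N_i}(K/L_i)^{N_i-n}=\exp\big(-(1-o(1))N_ix_{i+1}\big),
\]
because $n=o(L_i)$ and $\ln L_i\sim x_{i+1}$. For $i=1$ the bound is at most $\eps^{1+\eta/2}$, which proves the
first claim. For $i\ge2$ it is at most $e^{-(2+\eta)x_i}=x_{i-1}^{-2-\eta}$. So each stage $i<k$ is reached with
probability at most $x_i^{-2-\eta}$.

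At the start of any attempt, the expected number of remaining attempts is at most $n/(1-K/L_k)=(1+o(1))n$.
If work remains after stage $1$, the expected remaining time is thus at most $2nH/L_1\le H$. This proves the
second claim.

The checkpoints and the computations at the speed of stage $k$ together cost at most
$(1+o(1))n(w^3N_k^2/d^2+E_C)$ in expectation. The other computations cost at most
\[
\sum_{i<k}x_i^{-2-\eta}\cdot2n\cdot\frac{w^3x_i^2}{d^2}=o\Big(\frac{nw^3}{d^2}\Big).\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop.up}
Fix $K>0$ and a small enough $\eta>0$. For each class $\cS_k$ or $\cM$ and each $n\le KG^{1/3}$, the class contains
a policy with $n$ equal chunks such that
\[
\Pro(T>D)\le\eps,\qquad\Ex\big(T-(1-\eta)D\big)^+\le\eps^{1+\eta/2}D,\qquad
\Ex(E)\le(1+O(\eta)+o(1))\Big(\frac{W^3G}{n^2}+nE_C\Big).
\]
\end{proposition}

\begin{proof}
Let $w=W/n$ and $d=\Delta-4\eta D>0$. Then $n=O(L_k^{2/3})$ and
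$H=(1+2\eta)(1-4\eta+o(1))D\le(1-2\eta)D$. For $\cS_k$ we have $N_k^2/d^2=(1+O(\eta)+o(1))G$, and
Lemma~\ref{lem.ladder} gives the result.

For $\cM$, give every chunk the rule $(t^\star,d/N_1,d/N_1,\dots)$, with $t^\star=\Theta(L_1^{-2/3})$
from~\eqref{eq.tstar}. Here $n=O(L_1^{4/9})$ and $T_C=o(t^\star)$, so the first attempts last
$O(L_1^{-2/9})\le\eta D$ in total. Condition on their outcomes. The re-executions then form a ladder with $k=1$
on the $n'\le n$ chunks that failed, and the two time bounds follow from Lemma~\ref{lem.ladder}. Since
$\Ex(n')\le(1+o(1))n\lambda t^\star$, the expected energy is at most
\[
n\Big(\frac{w^3}{(t^\star)^2}+E_C\Big)+(1+o(1))\,n\lambda t^\star\Big(\frac{w^3N_1^2}{d^2}+E_C\Big)
=(1+O(\eta)+o(1))\,n(w^3G+E_C).\qedhere
\]
\end{proof}

\begin{theorem}
\label{th.single}
Assume~\eqref{eq.regime} and $x_k\to\infty$. For an atomic task, the optimum of the $\eps$-deadline problem in
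$\cS_k$ or $\cM$ is $(1+o(1))\,W^3G$, with $G$ given by~\eqref{eq.G}. The lower bound holds even if the deadline
may be missed with probability $\eps x_1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem.allsafe}, the rule is safe with probability $1-o(1)$, so Propositions~\ref{prop.lowtwo}
and~\ref{prop.lowk} give the lower bound. For the upper bound, take $n=1$ in Proposition~\ref{prop.up}. We have
$G\to\infty$, and $\eta$ is arbitrarily small.
\end{proof}

\section{Several chunks}
\label{sec.multi}

\subsection{Optimal energy}

A policy for a divisible task may adapt the size of each chunk, and its set of speeds, to the time left.
Asymptotically, this does no better than equal chunks that share one set of speeds.

\begin{theorem}
\label{th.multi}
Assume~\eqref{eq.regime} and $x_k\to\infty$. For a divisible task, the optimum of the $\eps$-deadline problem in
$\cS_k$ or $\cM$ is
\[
(3+o(1))\,W\,(E_C/2)^{2/3}\,G^{1/3}.
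\]
The lower bound holds even if the deadline may be missed with probability $\eps x_1$.
\end{theorem}

\begin{proof}
For all $g,w>0$, the inequality of arithmetic and geometric means gives
\begin{equation}
\label{eq.amgm}
w^3g+E_C\ge3w\,(E_C/2)^{2/3}g^{1/3}.
\end{equation}
Condition on the history at the start of a chunk of size $w$ with a safe rule. By
Propositions~\ref{prop.lowtwo} and~\ref{prop.lowk} and by~\eqref{eq.amgm}, its expected energy is at least
$(3-o(1))w(E_C/2)^{2/3}G^{1/3}$, uniformly in the history. By Lemma~\ref{lem.allsafe}, the expected total size of
the chunks with a safe rule is at least $(1-1/x_1)W$. Summing over the chunks gives the lower bound. For the
upper bound, take $n=\lceil W(2G/E_C)^{1/3}\rceil$ in Proposition~\ref{prop.up}, with $\eta$ arbitrarily small.
\end{proof}

\begin{corollary}
\label{cor.logstar}
Assume~\eqref{eq.regime}. For an atomic or a divisible task, the optimum in $\cS_k$ stays bounded as $\eps\to0$ if
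and only if $k\ge\log^*(1/\eps)-O(1)$.
\end{corollary}

\begin{proof}
If $\log^*(1/\eps)-k\to\infty$ along a sequence, then $x_k\to\infty$ along it, and the optimum diverges by
Theorems~\ref{th.single} and~\ref{th.multi}.

Conversely, fix $\eta$. By Proposition~\ref{prop.up} with $n=1$, there is a constant $X$ such that the optimum in
$\cS_j$ is $O(x_j^2)$ whenever $x_j\ge X$. For small $\eps$, let $j\ge1$ be the largest index at most $k$ with
$x_j\ge X$. If $j<k$, then $x_j<e^X$. If $j=k$, then $x_j$ is bounded because $k\ge\log^*(1/\eps)-O(1)$. We
conclude with $\cS_j\subseteq\cS_k$.
\end{proof}

\subsection{Splitting a chunk after a failure}

As in~\cite{ABMRR}, we have assumed that a failed chunk is redone whole. Without this assumption, an attempt can
be shortened by shrinking the chunk as well as by raising the speed. The quantity to count is then the
number of distinct compute times, and the same hierarchy appears.

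\begin{proposition}
\label{prop.split}
Assume~\eqref{eq.regime} and $x_k\to\infty$. Allow a policy to choose a new chunk size and speed before every
attempt, provided that all compute times belong to a set of $k$ values chosen in advance. Then the optimum of
the $\eps$-deadline problem is $\Theta(L_k^{2/3})$.
\end{proposition}

\begin{proof}
The ladder of Theorem~\ref{th.multi} gives the upper bound. For the lower bound, let $u_1>u_2>\cdots$ be the
values of the set that are at most $D$, and put $z_j=D/u_j$ and $a=1/q(D)$. Let $F_j$ be the event that none of
the first $\lfloor z_j\rfloor$ attempts of compute time at least $u_j$ succeeds. By~\eqref{eq.q},
$\Pro(F_j)\ge(az_j)^{-z_j}$, and this is at least $\sqrt\eps\ge2\eps$ when $z_j\le L_1/2$.

On $F_j$, the deadline can be met only if all the work is done with compute times smaller than $u_j$. For the
smallest $u_j$ this is impossible, so there is a first index $\ell\le k$ with $z_\ell>L_1/2$.
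By~\eqref{eq.amgm}, doing all the work with compute times at most $u_j$ costs at least $\kappa z_j^{2/3}$, for a
constant $\kappa>0$. The deadline is missed with probability at most $\eps$, so
\[
\Ex(E)\ge\tfrac12\kappa z_1^{2/3},\qquad\Ex(E)\ge\tfrac12(az_j)^{-z_j}\kappa z_{j+1}^{2/3}\quad(j<\ell).
\]
For $k=1$ the first inequality suffices. For $k\ge2$, apply Lemma~\ref{lem.tower} with $\beta=3/2$ and
$Z=(2\Ex(E)/\kappa)^{3/2}$.
\end{proof}

\section{Workflows with a soft deadline}
\label{sec.workflows}

We now have $m$ processors that fail independently, each at rate $\lambda$. The only constraint is that the
\emph{expected} makespan be at most $D$. Throughout this section, $\eps=1/m$.

\subsection{Independent tasks}

For one atomic task, a single speed is optimal by Proposition~\ref{prop.soft}. For many tasks, the whole
hierarchy returns.

\begin{theorem}
\label{th.fork}
Assume~\eqref{eq.regime} and $x_k\to\infty$. Run $m$ tasks of size $W$, one per processor. Each is run by its own
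policy of $\cS_k$ (or each by one of $\cM$), which uses only the history of that task and private random bits.
The least expected energy per task subject to $\Ex(\max_jT_j)\le D$ has the asymptotic value given in
Theorem~\ref{th.single} for atomic tasks, and in Theorem~\ref{th.multi} for divisible tasks.
\end{theorem}

\begin{proof}
With the policies of Proposition~\ref{prop.up},
\[
\Ex(\max_jT_j)\le(1-\eta)D+\sum_j\Ex\big(T_j-(1-\eta)D\big)^+\le(1-\eta)D+\eps^{\eta/2}D\le D ,
\]
which gives the upper bounds.

For the lower bounds, fix $\gamma>0$ and let $p_j=\Pro(T_j>(1+\gamma)D)$. Independence and Markov's inequality
give $\prod_j(1-p_j)\ge\gamma/(1+\gamma)$, hence $\sum_jp_j\le\ln(1+1/\gamma)$. So all but $O(m/x_1)$ tasks have
$p_j\le\eps x_1$. The lower bounds of Theorems~\ref{th.single} and~\ref{th.multi} apply to each of these tasks
with deadline $(1+\gamma)D$, that is, with $\Delta+\gamma D$ in place of $\Delta$. Finally, $\gamma$ is arbitrary.
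\end{proof}

The policy used in the proof of Corollary~\ref{cor.logstar} is feasible here too, and its energy per task is
bounded. On this example the $(s,\sigma)$ scheme therefore loses a factor $\Theta((\log m/\log\log m)^{4/3})$ for
atomic tasks and $\Theta((\log m/\log\log m)^{4/9})$ for divisible tasks.

\subsection{General graphs}

A \emph{mapped graph} is a DAG of atomic tasks $v$, of arbitrary sizes $w_v$, in which each task is assigned to a
processor and the tasks of each processor form a path. A task may start once its predecessors have
succeeded. Let $h$ be the largest number of tasks on a path. Let $\mathrm{OPT}$ be the optimal expected energy
when the speed of each attempt is chosen at its start, without restriction, from the history of all
processors. Put $c_1=1$ and $c_k=2$ for $k\ge2$.

\begin{theorem}
\label{th.dag}
Fix $\theta\in[0,1)$ and let $x_k\to\infty$. Consider any mapped graph and any $D,\lambda,E_C,T_C$ such that
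$L_1T_C\le\theta\min(D/h,1/\lambda)$. Each task can be given a fixed rule of $\cS_k$ so that the expected makespan
is at most $D$ and the expected energy is at most
\[
(1+o(1))\Big(\frac{c_kL_k}{1-\theta}\Big)^2\,\mathrm{OPT},
\]
where the $o(1)$ does not depend on the instance. For $\theta=0$, this factor is best possible for schedules
in which each task has its own policy of $\cS_k$, as in Theorem~\ref{th.fork}.
\end{theorem}

\begin{proof}
Take any feasible schedule. Proposition~\ref{prop.soft} gives each task a number $b_v\le1/\lambda$ such that its
expected duration is at least $b_v$ and its expected energy is at least $w_v^3/b_v^2+E_C$. In particular,
$\sum b_v\le D$ along every path.

Fix $\eta>0$ such that $\rho=1-\theta-3\eta>0$. Run task $v$, as early as possible, by the ladder with $n=1$ and
$d=\rho b_v$. Lemma~\ref{lem.ladder} applies with $K=1$ and $H_v=(1+2\eta)(\rho b_v+L_1T_C)$. Along every path,
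\[
\sum H_v\le(1+2\eta)(\rho+\theta)D\le(1-\eta)D .
\]
The tasks are covered by $m$ paths, so the sum of all the $H_v$ is at most $mD$. If $T_v$ denotes the duration
of $v$, the expected makespan is at most
\[
(1-\eta)D+\sum_v\Ex(T_v-H_v)^+\le(1-\eta)D+\eps^{1+\eta/2}mD\le D .
\]
The expected energy of $v$ is at most $(1+o(1))(N_k/\rho)^2(w_v^3/b_v^2+E_C)$. Since $N_k\sim(1+\eta)c_kL_k$ and
$\eta$ is arbitrarily small, the upper bound follows.

For tightness, take $m$ independent tasks with $W=D=1$ and $T_C=0$. Given $\gamma>0$,
Proposition~\ref{prop.hard} lets us fix $\lambda,E_C>0$ so small that some rule meets the deadline almost surely
with expected energy at most $1+\gamma$. Then $\mathrm{OPT}\le(1+\gamma)m$ for every $m$. By
Theorem~\ref{th.fork}, the class $\cS_k$ needs energy $(1-o(1))m(c_kL_k)^2$.
\end{proof}

Fixing $\eta$ and choosing the number of stages as in Corollary~\ref{cor.logstar} shows that, for large $m$,
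$\log^*m$ speeds per task come within a constant factor of $\mathrm{OPT}$ on all these graphs.

\section{A numerical example}
\label{sec.example}

The gap is already visible for moderate parameters. Take one atomic task with $W=D=1$, $\lambda=0.1$ and
$T_C=10^{-3}$, which lie within the ranges simulated in~\cite{ABMRR}, and let $\eps=10^{-9}$. We compare the
computation energy $\Phi$ of feasible deterministic rules.

\paragraph{One speed.} If $t\ge1/6$, at most five attempts end by the deadline, and $q(1/6)^5>1.2\cdot10^{-9}$.
Hence $t<1/6$ and $\Phi>36$.

\paragraph{One re-execution speed.} A feasible rule $(t,r,r,\dots)$ has $t,r\le1$. On $[0,1]$ we have
$q(y)\ge0.095y$, so $\Phi\ge t^{-2}+0.095\,t/r^2$. If at most four re-executions end by the deadline, then
$0.095^5\,tr^4\le10^{-9}$, and $\Phi\ge t^{-2}+8.35\,t^{3/2}>6.6$. Otherwise $r\le(1-t)/5$, and
$\Phi\ge t^{-2}+2.375\,t/(1-t)^2>8$. In both cases $\Phi>6.6$.

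\paragraph{Four speeds.} The rule $(0.65,0.25,0.07,0.012,0.012,\dots)$ completes five attempts by time $0.999$.
Using $q(y)\le0.1y$, it misses the deadline with probability less than $2\cdot10^{-11}$, and it has $\Phi<3.83$.
It saves more than $40\%$ of the computation energy of the best $(s,\sigma)$ rule.

\section{Conclusion}
\label{sec.conclusion}

We have measured how far the $(s,\sigma)$ scheme of~\cite{ABMRR} can be improved under Exponential failures. For
one atomic task with a soft deadline, it cannot be improved at all. When the deadline must hold with high
probability, or in expectation over many parallel tasks, it loses an unbounded factor. In the
regime~\eqref{eq.regime}, we have found the optimal energy for $k$ speeds up to a factor $1+o(1)$ whenever it
diverges, and it stays bounded exactly when $k\ge\log^*(1/\eps)-O(1)$.

The lower bounds remain valid if speeds are capped or discrete. The matching policies rely on the unbounded
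speeds of the model, and the right rates under a speed cap remain to be found. We have not treated the
boundary case $D_0=D$, nor upper bounds for general graphs of divisible tasks. It is also open whether the
lower bounds of Theorem~\ref{th.fork} hold when the processors coordinate their choices of speeds.

\end{document}
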